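# The Price of Accurate Projections in Multivariate Distributional Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle methods for multivariate distributional reinforcement learning compress each Bellman target to $m$ equally-weighted particles, ideally by minimizing an energy distance. Wiltzer, Farebrother, Gretton and Rowland bounded the relative error of this procedure by $O(H/\sqrt m)$, where $H$ is the effective horizon. We determine its worst-case error up to constants. For the energy distance of exponent $\alpha\in(0,2)$ and any reward dimension $d\ge2$, the error has order $\min\{1,H/m\}^{1/2+\alpha/(2d)}$, so bootstrapping effectively divides the number of particles by the horizon. For $\alpha\le1$, we show that every near-optimal projection suffers this loss. Any algorithm whose updates are within a factor $\Lambda\le\sqrt H$ of optimal, even a randomized one that knows the true returns, is limited to the accuracy of about $\Lambda^2m/H$ particles, and this tradeoff is tight. In particular, the exact projection is worse than a simple resampling rule by a power of the horizon.

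## 1 Introduction

Distributional reinforcement learning estimates the law of an agent's return [BDR23]. With vector-valued rewards, the joint law determines the return distribution of every linear combination of the reward coordinates. Since grids grow quickly with the dimension, a popular representation is a set of $m$ equally-weighted particles (EWP), fitted with a maximum mean discrepancy (MMD) [NGV21, ZCZ+21].

Wiltzer et al. [WFGR24] analyzed two dynamic programming (DP) algorithms for this representation. One replaces each Bellman target by its closest EWP distribution. The other is a tractable proxy that draws $m$ independent samples from the target. For both, they obtained a relative error of $\widetilde O(H/\sqrt m)$, where $H=(1-\gamma)^{-1}$. The EWP projection is not a nonexpansion, so their analysis adds up the errors of the individual projections. It leaves open the true dependence on $m$ and $H$, and it suggests that more accurate projections should give more accurate algorithms.

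We settle the rate for both algorithms and show that this suggestion fails. For $d\geq 2$ and $m\ge H$, the exact projection has worst-case relative error of order $(H/m)^{1/2+\alpha/(2d)}$. The upper bound comes from an approximate Pythagorean inequality, which replaces nonexpansiveness. The lower bound comes from small changes in the target that an accurate projection must ignore, and that accumulate over the horizon. For $\alpha\le1$, which includes the usual energy distance, we extend the lower bound to all approximate projections, with the optimal dependence on the approximation factor.

To our knowledge, the only previous sharp result of this kind concerns scalar rewards and one particular projection, the midpoint-quantile rule [BGC26]. Appendix A discusses related work, and Appendix B contains all proofs.

## 2 Background

We evaluate a fixed policy in a finite MDP with states $\mathcal X$, policy-conditioned transition kernel $P$, rewards $r:\mathcal X\to[0,R_{\max}]^d$, and discount $\gamma\in[1/2,1)$. Returns lie in $\mathcal Y=[0,L]^d$, where $L=HR_{\max}$. The return distribution function $\eta^\pi$ is the fixed point of the operator $\mathcal T$, where $\mathcal T\eta(x)$ is the law of $r(x)+\gamma Z$ for $X'\sim P(\cdot\mid x)$ and $Z\sim\eta(X')$.

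**Energy distances.** Fix $\alpha\in(0,2)$. Compactly supported signed measures of total mass zero carry the inner product
$$\langle\sigma,\sigma'\rangle=-\frac12\iint|y-z|^\alpha\,\sigma(dy)\,\sigma'(dz).$$
The MMD used in [WFGR24] is $\|p-q\|$. We have $\|\delta_y-\delta_z\|^2=|y-z|^\alpha$. Translations preserve the norm, and the dilation $\mathsf S_c$ induced by $y\mapsto cy$ multiplies it by $c^{\alpha/2}$. Hence
$$\|\mathcal T\eta(x)-\eta^\pi(x)\|\le\gamma^{\alpha/2}\sum_{x'}P(x'\mid x)\,\|\eta(x')-\eta^\pi(x')\|.\tag{1}$$
Throughout, we write
$$D=(\sqrt d\,L)^{\alpha/2},\qquad \beta=\min\Big\{1,\ \frac12+\frac{\alpha}{2d}\Big\}.$$
Here $D$ is the diameter of $\mathscr P(\mathcal Y)$, and *relative error* means error divided by $D$. For fixed $d\geq2$, the best $n$-particle approximation of the uniform law on $\mathcal Y$ has relative error of order $n^{-\beta}$ [CFFM26, Theorem 1.1]. We therefore think of $n^{-\beta}$ as the accuracy of $n$ particles.

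**Particle schemes.** Let $\mathcal E_m$ be the set of measures $\frac1m\sum_{i=1}^m\delta_{\theta_i}$ with all $\theta_i\in\mathcal Y$. Keeping the particles in $\mathcal Y$ matches the standing compactness assumption of [WFGR24]. Our lower bounds hold with the same proofs if particles range over $\mathbb R^d$.

A *scheme* on a given MDP is any sequence $\eta_0,\eta_1,\ldots\in\mathcal E_m^{\mathcal X}$, possibly random. With $\|\sigma\|_{\rm rms}=(\mathbb E\|\sigma\|^2)^{1/2}$, its errors are
$$e_k=\max_x\|\eta_k(x)-\eta^\pi(x)\|_{\rm rms},\qquad \mathrm{err}=\limsup_{k\to\infty}e_k .$$
*Projected DP* is the scheme
$$\eta_{k+1}(x)\in\operatorname*{argmin}_{\nu\in\mathcal E_m}\|\nu-\mathcal T\eta_k(x)\|.\tag{2}$$
Corollary 1 of [WFGR24] gives $\mathrm{err}=O(DH/\sqrt m)$ for this scheme. (It is printed with $D^2$ in place of $D$. Applying it in units where $D=1$ gives this scale-invariant form.)

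Positive constants $c,C$ may change between occurrences and depend only on their subscripts.

## 3 Sharp Bounds for Projected Dynamic Programming

Our upper bound needs much less than global optimality in (2).

**Definition 1.** A measure $\nu\in\mathcal E_m$ is *stable* for $p\in\mathscr P(\mathcal Y)$ if moving one particle to another point of $\mathcal Y$ cannot decrease $\|\nu-p\|^2$ by more than $D^2/m^3$.

Exact projections are stable. For fixed $d$ and $\alpha$, a deterministic local search also finds a stable measure for each Bellman target in polynomial time (Appendix B.2).

**Theorem 1.** *Let $\alpha\in(0,2)$, $d,m\ge1$ and $\gamma\in[1/2,1)$.*

1. *On every finite MDP, if $\eta_{k+1}(x)$ is stable for $\mathcal T\eta_k(x)$ for all $k$ and $x$, then*
$$\mathrm{err}\le C_\alpha\,D\,\min\{1,H/m\}^{\beta}.$$
2. *There is a finite MDP on which projected DP, for every initialization and every tie-breaking rule, has*
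$$\mathrm{err}\ge c_{\alpha,d}\,D\,\min\{1,H/m\}^{\beta}.$$

Thus, in fixed dimension, projected DP needs $\Theta(H\varepsilon^{-1/\beta})$ particles to guarantee a small relative error $\varepsilon$. The previous sufficient number was $O(H^2\varepsilon^{-2})$. Since $C_\alpha$ does not depend on $d$, $O(H\varepsilon^{-2})$ particles suffice in all dimensions at once.

**A substitute for nonexpansiveness.** The upper bound rests on two lemmas. For nonnegative measures of equal mass, let $W(p,q)$ be the optimal transport cost for the cost function $|y-z|^\alpha$, with no root taken.

**Lemma 1.** *If $\nu$ is stable for $p$, then for every $q\in\mathscr P(\mathcal Y)$,*
$$\|\nu-q\|^2+\|\nu-p\|^2\le\|p-q\|^2+\frac{W(\nu,q)}m+\frac{D^2}{m^2}.$$

**Lemma 2.** *For all $p,q\in\mathscr P(\mathcal Y)$, we have $W(p,q)\le C_\alpha D^2\big(\|p-q\|/D\big)^{2-1/\beta}$.*

Without its last two terms, Lemma 1 would be the Pythagorean inequality for projection onto a convex set. We apply it with $q=\eta^\pi(x)$. Lemma 2 then shows that the main extra term shrinks as the iterates approach the truth.

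**Waiting chains.** The lower bounds use the following MDP, built from finitely supported $\mu,q\in\mathscr P(\mathcal Y)$ and an integer $1\le K\le H$. Write $z_y$ for an absorbing state with reward $(1-\gamma)y$, and hence return $y$. The other states $x_0,\dots,x_K$ have reward zero.

- From $x_0$, the chain moves to $z_Y$ with $Y\sim\mu$.
- From $x_t$ with $t\ge1$, it moves to $x_{t-1}$ with probability $1-1/K$. Otherwise it moves to $z_{\gamma^tY}$ with $Y\sim q$.

By induction,
$$\eta^\pi(x_t)=\mathsf S_{\gamma^{t+1}}\mu_t,\qquad \mu_t=q+(1-1/K)^t(\mu-q).\tag{3}$$
Up to dilation, the true distribution travels a constant fraction of the way from $\mu$ to $q$, in $K$ small steps.

Suppose that $\mu$ and $q$ differ by $N$ short displacements, each of mass $1/N$. A single step then transfers mass about $1/(NK)$ along each displacement. Once $N\gg m/K$, this is much less than one particle, and we may expect the projection to discard it.

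Section 4 makes this precise for $\alpha\le1$. When $\alpha>1$ the loss is differentiable, and particles can respond to a small change in the target by drifting. We prevent this by designing a change that exerts no force on any particle.

**Lemma 3.** *Let $\alpha\in(1,2)$, $g\ge d+3$ and $A=\{1,\dots,g\}^d$. There is a finitely supported signed measure $\zeta$ of mass zero on $[0,g+1]^d$ with the following properties.*

1. *It is nonnegative off $A$, it has $\zeta(\{a\})\ge-1$ for $a\in A$, and $\|\zeta\|^2\ge c_{\alpha,d}\,g^d$.*
2. *For any $m$, let $\mu$ consist of $m$ equally-weighted particles in $A$, and set $p=\mu+\zeta/m$. Then every $\nu$ consisting of $m$ equally-weighted particles in $\mathbb R^d$ satisfies*
$$\|\nu-p\|^2\ge\|\mu-p\|^2+\tfrac12\|\nu-\mu\|^2.$$

**Remark 1.** The expected particle TD loss of [ZCZ+21] at state $x$, with frozen target $\eta$, is $\|\nu-\mathcal T\eta(x)\|^2$ plus a term independent of $\nu$. If $\eta(x)$ globally minimizes this loss at every state, then $\eta$ is a constant run of (2), and Theorem 1 applies to it. Escaping local minima therefore cannot remove the dependence on $H$.

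## 4 Lower Bounds for All Near-Optimal Projections

One might hope to avoid Theorem 1 by allowing some slack in the projection and using it well, for instance through randomization or a memory of past errors. We now determine how much slack is needed.

**Definition 2.** A scheme is *$\Lambda$-accurate* if, for all $k$ and $x$,
$$\mathbb E\|\eta_{k+1}(x)-\mathcal T\eta_k(x)\|^2\le\Lambda^2\,\mathbb E\min_{\nu\in\mathcal E_m}\|\nu-\mathcal T\eta_k(x)\|^2 .$$

Every $\Lambda$-approximation algorithm for (2) gives such a scheme. The definition imposes no other restriction, so updates may depend on the history, on the MDP, and on $\eta^\pi$ itself.

**Theorem 2.** *Let $\alpha\in(0,1]$ and $1\le\Lambda\le\sqrt H$, and set $n=\max\{1,\Lambda^2m/H\}$.*

1. *There is a finite MDP on which every $\Lambda$-accurate scheme has*
$$\mathrm{err}\ge\frac{c_\alpha\,D\,n^{-\beta}}{\min\{d,\log(en)\}^{\alpha/2}}.$$
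2. *On every finite MDP and from every initialization, some $\Lambda$-accurate scheme has $\mathrm{err}\le C_\alpha\,D\,n^{-\beta}$.*

The bounds match up to constants in each fixed dimension, and up to a logarithmic factor uniformly in the dimension. In fixed dimension, recovering the full accuracy of a large number $m$ of particles requires an approximation factor of order $\sqrt H$. The scheme in part 2 uses $\eta^\pi$. Its only purpose is to show that part 1 is tight for this class.

Part 1 rests on a speed limit for equally-weighted particles.

**Lemma 4.** *Let $\alpha\in(0,1]$ and let $N\ge1$ be an integer. There are finitely supported $\mu,q\in\mathscr P(\mathcal Y)$, a function $f:\mathbb R^d\to[0,1]$, and a number*
$$\Delta\ge c_\alpha DN^{-\beta}\min\{d,\log(eN)\}^{-\alpha/2}$$
*such that $\|q-\mu\|\le\Delta$ and $\int f\,d(q-\mu)\ge\frac12$. Moreover, every finitely supported $\sigma$ of mass zero satisfies*
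$$\Big|\int f\,d\sigma\Big|\le\sqrt{\frac2\alpha}\,\frac{\|\sigma\|}{\Delta},\tag{4}$$
*and if $m\sigma$ is integer-valued, then also*
$$\Big|\int f\,d\sigma\Big|\le\frac{2m}{\alpha N}\,\frac{\|\sigma\|^2}{\Delta^2}.\tag{5}$$

Inequality (5) applies to the difference of any two $m$-particle measures, and it is quadratic in their distance. On a waiting chain, a $\Lambda$-accurate scheme with small error takes $K$ steps of length $O(\Lambda\Delta/K)$. Together these change the integral of $f$ by only $O(\Lambda^2m/(NK))$, while the true integral changes by a constant.

## 5 Comparison with Randomized Dynamic Programming

The randomized operator of [WFGR24] forms $\eta_{k+1}(x)$ from $m$ independent samples of $\mathcal T\eta_k(x)$. A standard alternative from particle filtering is *stratified resampling* [GCW19]. It orders the atoms of the target along a Hilbert curve, divides them into $m$ consecutive blocks of mass $1/m$, and samples once from each block.

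**Proposition 1.** *Let $\alpha\in(0,2)$.*

1. *In every dimension, the worst-case error of independent resampling over finite MDPs lies between $c_\alpha D\min\{1,H/m\}^{1/2}$ and $C_\alpha D\min\{1,H/m\}^{1/2}$.*
2. *On every finite MDP, stratified resampling has $\mathrm{err}\le C_\alpha D\sqrt H\,m^{-\beta}$.*

For $m\ge H$, the exact projection is thus worse than stratified resampling by a factor of at least $c_{\alpha,d}H^{\beta-1/2}$ on the MDP of Theorem 1. When $m=H\to\infty$, its worst-case relative error stays bounded away from zero, while that of stratified resampling vanishes. This is consistent with Theorem 2, because unbiased rounding has an unbounded approximation factor on targets close to $\mathcal E_m$.

## 6 Conclusion

We have determined the worst-case error of both particle DP algorithms of [WFGR24]. Their bounds improve to $(H/m)^{1/2}$ for independent resampling and to $(H/m)^{\beta}$ for the exact projection, and no further. For $\alpha\le1$, the second rate also limits every constant-factor approximation of the projection. Over long horizons, removing the bias of an update can therefore matter more than minimizing its error.

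The hard MDPs depend on $m$ and $H$, and a given MDP may behave better. We have not determined the tradeoff in $\Lambda$ for $\alpha>1$, or the exact dependence on $d$ within the logarithmic gap of Theorem 2.

## References

[Ale90] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.

[BDR23] M. G. Bellemare, W. Dabney, and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

[BGC26] J. Bringas Miranda, A. Garivier, and O. Cappé. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.

[CFFM26] F. Colasanto, M. Focardi, M. Fornasier, and F. Mattesini. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497, 2026.

[DLRR26] A. Desai, J. Liu, S. Roplekar, and M. Rosenzweig. A jump-modified Wasserstein gradient flow for maximum mean discrepancy with energy kernels. arXiv:2610.29007, 2026.

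[DSS13] S. Dereich, M. Scheutzow, and R. Schottstedt. Constructive quantization: approximation by empirical measures. *Annales de l'IHP, Probabilités et Statistiques*, 2013.

[DT26] B. Debes and T. Tuytelaars. Bellman contraction under MMD: a unified framework. arXiv:2611.17116, 2026.

[GCW19] M. Gerber, N. Chopin, and N. Whiteley. Negative association, ordering and convergence of resampling methods. *Annals of Statistics*, 2019.

[HO16] Z. He and A. B. Owen. Extensible grids: uniform sampling on a space filling curve. *Journal of the Royal Statistical Society B*, 2016.

[KH26] E. C. Kaya and A. Hashemi. A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning. arXiv:2605.06866, 2026.

[LB22] A. Lhéritier and N. Bondoux. A Cramér distance perspective on quantile regression based distributional reinforcement learning. *AISTATS*, 2022.

[MD24] T. Modeste and C. Dombry. Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *Journal of Machine Learning Research*, 2024.

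[NGV21] T. Nguyen-Tang, S. Gupta, and S. Venkatesh. Distributional reinforcement learning via moment matching. *AAAI*, 2021.

[OT22] E. O'Reilly and N. M. Tran. Stochastic geometry to generalize the Mondrian process. *SIAM Journal on Mathematics of Data Science*, 2022.

[RBD+18] M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, and Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.

[WFGR24] H. Wiltzer, J. Farebrother, A. Gretton, and M. Rowland. Foundations of multivariate distributional reinforcement learning. arXiv:2409.00328, 2024.

[ZCZ+21] P. Zhang, X. Chen, L. Zhao, W. Xiong, T. Qin, and T.-Y. Liu. Distributional reinforcement learning for multi-dimensional reward functions. *NeurIPS*, 2021.

# Appendices

## A Detailed Discussion of Related Work

**Projected distributional DP.** The closest lower bound is [BGC26, Proposition 3]. It shows that scalar midpoint-quantile DP has worst-case 1-Wasserstein error of order $\min\{1,H/m\}$, relative to the range of returns. Its example has a waiting state whose exit probability is too small for the quantiles to register. Midpoint quantiles solve (2) when $d=\alpha=1$ [LB22], so that result is the scalar precursor of Theorem 1, and our waiting chains use the same mechanism. Our results cover all $d$ and $\alpha$, where no formula for the projection is available, and Theorem 2 covers arbitrary approximate projections.

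The Pythagorean argument for the scalar categorical projection is due to [RBD+18]. Other recent work treats Bellman contraction under MMD [DT26] and finite-time categorical TD learning [KH26].

**Analysis techniques.** The energy change from moving one particle, which starts the proof of Lemma 1, is used in [DLRR26] to define a jump process for a fixed target. Comparisons of the type in Lemma 2 are known [MD24], and our proof is a multiscale argument in the spirit of [DSS13]. We include it because we need this cost and exponent, with a constant independent of $d$.

Inequality (10) below is of a type familiar from discrepancy theory and static quantization [Ale90, CFFM26]. The link between Poisson hyperplanes and the Laplace kernel, used in Lemma 4, is classical (see [OT22]). Proposition 1 applies standard variance calculations for resampling [GCW19] and for the Wright–Fisher chain.

## B Proofs

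### B.1 Preliminaries

All statements are invariant under rescaling the rewards, so each proof may choose $L$.

**Representations of the norm.** Put $s=(d+\alpha)/2$ and $a_\alpha=\alpha/(4\Gamma(1-\alpha/2))$. Let
$$G_t(\sigma)=\iint e^{-t|y-z|^2}\sigma(dy)\sigma(dz)=(4\pi t)^{-d/2}\int|\hat\sigma(\xi)|^2e^{-|\xi|^2/(4t)}d\xi\ \ge0 .$$
For $\sigma$ of mass zero, the identity $\rho^\alpha=2a_\alpha\int_0^\infty(1-e^{-t\rho^2})t^{-1-\alpha/2}dt$ gives
$$\|\sigma\|^2=a_\alpha\int_0^\infty G_t(\sigma)\,t^{-1-\alpha/2}dt=\frac{2^\alpha a_\alpha\Gamma(s)}{\pi^{d/2}}\int\frac{|\hat\sigma(\xi)|^2}{|\xi|^{2s}}\,d\xi.\tag{6}$$

**Iterates on a waiting chain.** Consider any $\Lambda$-accurate scheme, including projected DP. At an absorbing state the target lies in $\mathcal E_m$, so the scheme returns it unchanged almost surely. Thus $\eta_k(z_y)\to\delta_y$ geometrically.

For a given $k$ and $0\le t\le K$, define
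$$\nu_t=\mathsf S_{\gamma^{-t-1}}\,\eta_{k+t}(x_t).$$
After the same dilation, the target from which $\nu_t$ is computed is
$$p_t=(1-1/K)\,\nu_{t-1}+q_t/K\qquad(1\le t\le K).\tag{7}$$
Here $q_t$ is a mixture of dilated estimates at absorbing states, and $\|q_t-q\|_{\rm rms}\to0$ as $k\to\infty$. Similarly, the dilated target for $\nu_0$ tends to $\mu$.

The measure $\nu_{t-1}$ is an admissible competitor in approximating $p_t$, since $\mathsf S_\gamma$ maps $\mathcal E_m$ into itself. Finally, $\gamma^{K+1}\ge\gamma^{H+1}\geq1/8$, so these dilations increase distances by a factor of at most $8^{\alpha/2}$.

### B.2 The Upper Bound: Section 3

In this subsection we take $\sqrt d\,L=1$. Then $D=1$ and $\mathcal Y$ lies in the unit ball.

**Proof of Lemma 1.** Moving a particle from $\theta$ to $y$ adds $(\delta_y-\delta_\theta)/m$ to $\nu$. Expanding the square in Definition 1 gives
$$2\langle\nu-p,\delta_\theta-\delta_y\rangle\le\frac{|y-\theta|^\alpha}m+\frac1{m^2}.$$
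Integrating against an optimal coupling of $\nu$ and $q$ gives $2\langle\nu-p,\nu-q\rangle\le W(\nu,q)/m+m^{-2}$. The left side equals $\|\nu-p\|^2+\|\nu-q\|^2-\|p-q\|^2$. ∎

**Proof of Lemma 2.** Let $\sigma=p-q\neq0$, and note that $2-1/\beta=\min\{1,\alpha/s\}$. If $d=\alpha=1$, then in terms of distribution functions $W=\int_0^1|F_p-F_q|$ and $\|\sigma\|^2=\int_0^1|F_p-F_q|^2$. The claim is then the Cauchy–Schwarz inequality, so we exclude this case.

*Step 1: smoothing.* Let $u_r$ be the uniform law on the ball $B(0,r)$, and let $\phi_r=u_r*u_r*u_r$. With $t=r|\xi|$, the Fourier transform of $u_r$ is $\Gamma(d/2+1)(2/t)^{d/2}J_{d/2}(t)$. The Bessel function satisfies $|J_{d/2}|\le1$, and $\Gamma(d/2+1)\le d^{d/2}$. Since $2s\le3d$,
$$|\hat\phi_r(\xi)|^2\le\min\{1,2d/t\}^{3d}\le(2d/t)^{2s}.$$
For $r\le1$, the function $\sigma*\phi_r$ is supported in the ball of radius 4. Cauchy–Schwarz, Plancherel's theorem and (6) give
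$$\|\sigma*\phi_r\|_{L^1}^2\le\frac{4^d\pi^{d/2}}{\Gamma(d/2+1)}\cdot\frac{(2d/r)^{2s}}{(2\pi)^d}\cdot\frac{\pi^{d/2}\|\sigma\|^2}{2^\alpha a_\alpha\Gamma(s)}\le\Big(\frac{C_\alpha}r\Big)^{2s}\|\sigma\|^2.$$
The last step uses $d^{2s}\le(4d)^d$ and Stirling's bound $\Gamma(s)\Gamma(d/2+1)\ge(cd)^d$. Setting $r_0=C_\alpha\|\sigma\|^{1/s}$, we obtain $\|\sigma*\phi_r\|_{L^1}\le(r_0/r)^s$.

*Step 2: transport across scales.* If $r_0\ge1/2$, then $\|\sigma\|^{2-1/\beta}\ge\|\sigma\|^{\alpha/s}\ge c_\alpha$, and the claim follows from $W\le1$.

Otherwise, let $r_j=2^jr_0$ and let $J$ be the largest index with $r_J\le1$. Define $\sigma_0=\sigma$ and $\sigma_j=\sigma_{j-1}*\phi_{r_j}$. Convolutions commute and do not increase total variation. Hence the positive and negative parts $\sigma_j^\pm$ have mass at most $2^{-js}$ for $0\le j\le J$.

Let $b=\max\{1,\alpha\}$, so that $W^{1/b}$ satisfies the triangle inequality, and put $w_j=W(\sigma_j^+,\sigma_j^-)^{1/b}$. Convolution with $\phi_{r_j}$ moves mass by at most $3r_j$, and mass common to two measures can be left in place. Therefore $W(p,q)^{1/b}\le w_0$ and
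$$w_{j-1}\le2\big(2^{-(j-1)s}(3r_j)^\alpha\big)^{1/b}+w_j.$$
The measure $\sigma_J$ is supported in the ball of radius 7, and $r_J>1/2$. So $w_J\le(2^{-Js}(28r_J)^\alpha)^{1/b}$. Summing gives
$$W(p,q)^{1/b}\le C_\alpha\,r_0^{\alpha/b}\sum_{j=0}^J2^{-j(d-\alpha)/(2b)}.$$
If $d>\alpha$, the sum is bounded in terms of $\alpha$ alone, so $W\le C_\alpha\|\sigma\|^{\alpha/s}$. If $d=1<\alpha$, the last term dominates, so $W\le C_\alpha r_0^{s}\le C_\alpha\|\sigma\|$. ∎

**Proof of Theorem 1, part 1.** Let $C\ge1$ be a valid constant in Lemma 2. For $\lambda\in(0,1/2]$, set $E_\lambda=(C/(\lambda m))^\beta$. Considering $v\ge E_\lambda$ and $0\leq v<E_\lambda$ separately shows that
$$\frac Cm\,v^{2-1/\beta}\le\lambda v^2+\lambda E_\lambda^2 .$$
Also $m^{-2}\le\lambda E_\lambda^2$, because $1/2<\beta\le1$. Lemmas 1 and 2 therefore give, whenever $\nu$ is stable for $p$,
$$\|\nu-q\|^2\le\frac{\|p-q\|^2}{1-\lambda}+4\lambda E_\lambda^2\qquad\text{for all }q\in\mathscr P(\mathcal Y).\tag{8}$$
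Take $q=\eta^\pi(x)$ and $\lambda=\lambda_0:=1-\gamma^{\alpha/2}$, which lies in $[\alpha/(2H),1/H]$. By (1) and Minkowski's inequality,
$$e_{k+1}^2\le(1-\lambda_0)e_k^2+4\lambda_0E_{\lambda_0}^2 .$$
Thus $\mathrm{err}\le2E_{\lambda_0}\le C_\alpha(H/m)^\beta$. The bound $\mathrm{err}\le1$ always holds. ∎

**Finding a stable measure.** Take a grid in $\mathcal Y$ with covering radius $(4m^2)^{-2/\alpha}$ and $(2m)^{O(d/\alpha)}$ points. Starting from any $\nu\in\mathcal E_m$, move a particle to a grid point whenever this decreases $\|\nu-p\|^2$ by more than $1/(2m^3)$. The search stops after at most $2m^3$ moves.

Rounding the destination of an arbitrary move to the grid changes the measure by at most $1/(4m^3)$ in norm. It therefore changes the squared distance to $p$ by at most $1/(2m^3)$. Hence the final measure is stable.

### B.3 The Lower Bound for Exact Projections: Section 3

In this subsection, constants depend only on $\alpha$ and $d$.

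**Proof of Lemma 3.**

*Step 1: a separation inequality.* Fix a smooth radial function $\phi:\mathbb R^d\to[0,1]$ that equals 1 on $B(0,1/2)$ and vanishes outside $B(0,1)$. For $\sigma$ of mass zero, put $\sigma_{z,r}=\int\phi((y-z)/r)\,\sigma(dy)$. Plancherel's theorem, a change of variables in $r$, and (6) give
$$\|\sigma\|^2=c\int_0^\infty\!\!\int\sigma_{z,r}^2\,dz\;r^{\alpha-d-1}dr.\tag{9}$$
Suppose that $\sigma=\sum_iw_i\delta_{y_i}+\sigma'$, where $w_i\ge0$ and $\sigma'$ is supported on a finite set $S$. We claim that
$$\|\sigma\|^2\ge c\sum_iw_i^2\operatorname{dist}(y_i,S)^\alpha.\tag{10}$$
Indeed, whenever $B(z,r)$ misses $S$, we have $\sigma_{z,r}^2\ge\sum_iw_i^2\phi((y_i-z)/r)^2$. Integrating the $i$th term over $r<\operatorname{dist}(y_i,S)/2$ and $|z-y_i|<r/2$ proves (10).

*Step 2: building blocks.* For each $a\in A$ and coordinate $i$, choose $d+3$ consecutive points of $A$ on the line $a+\mathbb R\mathbf e_i$, including $a$. For $0<|u|\le1/4$, define
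$$\tau_{a,i,u}=\delta_{a+u\mathbf e_i}-\sum_b l_b(u)\,\delta_b,$$
where $b$ runs over the chosen points and $l_b(u)$ are their Lagrange interpolation weights at $a+u\mathbf e_i$. This measure has mass zero. It differs from $\delta_{a+u\mathbf e_i}-\delta_a$ by a measure on the chosen points with total variation at most $C|u|$.

For $\tau=\tau_{a,i,u}$, write $V_\tau(y)=\int|y-z|^\alpha\tau(dz)$. This function is continuously differentiable because $\alpha>1$. The Lagrange remainder formula gives, for $j=0,1,2$ and $|y-a|\ge2(d+2)$,
$$|\nabla^jV_\tau(y)|\le C|u|\,|y-a|^{\alpha-j-d-3}\le C|u|\,|y-a|^{-d-1}.\tag{11}$$
Comparing $\tau$ with $\delta_{a+u\mathbf e_i}-\delta_a$ at nearby sites, and using (11) at distant sites, we get
$$\begin{aligned}\nabla V_\tau(a)&=-\alpha|u|^{\alpha-1}\operatorname{sgn}(u)\,\mathbf e_i+O(|u|),\\ |\nabla V_\tau(a')|&\le C|u|\,|a'-a|^{-d-1}\qquad(a'\in A\setminus\{a\}).\end{aligned}\tag{12}$$

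*Step 3: cancelling the forces.* For $u\in(0,1/4]$ and $t\in[-1,1]^{A\times[d]}$, let
$$\zeta_0=\sum_{a,i}\big[(1+t_{a,i})\,\tau_{a,i,u}+(1-t_{a,i})\,\tau_{a,i,-u}\big],\qquad V(y)=\int|y-z|^\alpha\zeta_0(dz).$$
The function $|a|^{-d-1}$ is summable over $\mathbb Z^d\setminus\{0\}$. So (12) gives
$$\partial_iV(a)=-2\alpha u^{\alpha-1}t_{a,i}+R_{a,i}(t),$$
where $R$ is affine in $t$ and $|R_{a,i}(t)|\le Cu$ uniformly in $g$.

Since $\alpha<2$, we can fix $u=u(\alpha,d)$ so small that $t\mapsto R(t)/(2\alpha u^{\alpha-1})$ maps the cube $[-1,1]^{A\times[d]}$ into itself. Let $t$ be a fixed point, which exists by Brouwer's theorem. Then $\nabla V=0$ on $A$.

By (11), $V$ is bounded uniformly in $g$. On the unit ball around any site, the distant terms have summable Hessians, again by (11). The remaining terms are bounded in number and have $(\alpha-1)$-Hölder gradients. It follows that
$$|V(y)|\le C,\qquad|V(y)-V(a)|\le C|y-a|^\alpha\qquad(y\in\mathbb R^d,\ a\in A),\tag{13}$$
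where for $|y-a|\geq1$ the second bound follows from the first.

Off $A$, the measure $\zeta_0$ consists of the nonnegative masses $1\pm t_{a,i}$, each at distance $u$ from $A$. Hence (10) gives $\|\zeta_0\|^2\ge cg^d$. Each site belongs to boundedly many interpolation sets, so $|\zeta_0(\{a\})|\le C_1$ for a constant $C_1$.

*Step 4: integrality.* Let $\mu,\nu$ be as in the statement, let $\theta_1,\dots,\theta_m$ be the particles of $\nu$, and put $\sigma=m(\nu-\mu)$. By (10),
$$\sum_i\operatorname{dist}(\theta_i,A)^\alpha\le C\|\sigma\|^2.\tag{14}$$
In particular, the number $F$ of particles at distance at least $1/16$ from $A$ is at most $C\|\sigma\|^2$.

Using open balls, let $N_a=\sigma(B(a,1/16))$, which is an integer. Let $F_a$ count the particles in $B(a,1/2)\setminus B(a,1/16)$, so that $\sum_aF_a\le F$. For $z\in B(a,1/16)$ and $r\in[1/4,3/8]$, we have $N_a\le\sigma_{z,r}\le N_a+F_a$. Consequently,
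$$|N_a|\le2F_a+4\sigma_{z,r}^2,$$
because $|N_a|>2F_a$ implies $|N_a|\le N_a^2\le4\sigma_{z,r}^2$. Integrating over these $(z,r)$, summing over $a$, and using (9) gives $\sum_a|N_a|\le C\|\sigma\|^2$.

For each particle within $1/16$ of a site, compare the value of $V$ at the particle with its value at that site. By (13) and (14),
$$\Big|\int V\,d\sigma\Big|\le C\Big(\sum_a|N_a|+\sum_i\operatorname{dist}(\theta_i,A)^\alpha+F\Big)\le C_2\|\sigma\|^2$$
for a constant $C_2$.

Set $\zeta=\kappa\zeta_0$ with $\kappa=\min\{1/C_1,1/(2C_2)\}$. Property 1 follows from Step 3. Since $-2\langle\sigma,\zeta_0\rangle=\int V\,d\sigma$,
$$m^2\big(\|\nu-p\|^2-\|\mu-p\|^2\big)=\|\sigma\|^2+\kappa\int V\,d\sigma\ge\tfrac12\|\sigma\|^2,$$
which is property 2. ∎

**Proof of Theorem 1, part 2.** For $\alpha\le1$, apply part 1 of Theorem 2 with $\Lambda=1$. That result is proved independently in Appendix B.4. Now let $\alpha>1$ and $g_0=d+3$.

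Suppose first that $m<g_0^d$. Take a waiting chain in which $\mu$ is uniform on $m+1$ equally spaced points spanning an edge of $\mathcal Y$. For any $m$ particles, some atom of $\eta^\pi(x_0)$ lies at distance at least $\gamma L/(2m)$ from all of them. Since $m$ is bounded, (10) gives $\mathrm{err}\ge cD$.

Suppose next that $m\ge g_0^d$. Put
$$K=\min\{\lfloor H\rfloor,\lfloor m/g_0^d\rfloor\},\qquad g=\begin{cases}\lfloor(m/K)^{1/d}\rfloor&d\ge2,\\ g_0&d=1.\end{cases}$$
Then $g\ge g_0$ and $Kg^d\le m$. Take $L=g+1$, and take $A$ and $\zeta$ from Lemma 3. Let $\mu\in\mathcal E_m$ be supported on $A$, with at least $K$ particles at every site. By property 1, $q=\mu+K\zeta/m$ is a probability measure. We use the waiting chain for $(\mu,q,K)$.

Let $p=\mu+\zeta/m=(1-1/K)\mu+q/K$. If an $m$-particle measure $\nu$ is at least as close as $\mu$ to some target $p'$, then property 2 gives
$$\tfrac12\|\nu-\mu\|^2\le\|\nu-p\|^2-\|\mu-p\|^2\le2\langle\nu-\mu,p'-p\rangle .$$
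Hence $\|\nu-\mu\|\le4\|p'-p\|$.

In the notation of Appendix B.1, $\mu$ is an admissible competitor at every stage. The target for $\nu_0$ tends to $\mu$, so $\nu_0\to\mu$ as $k\to\infty$. If $\nu_{t-1}\to\mu$, then $p_t\to p$ by (7), and the last inequality gives $\nu_t\to\mu$. By induction, $\nu_K\to\mu$.

On the other hand, (3) gives
$$\|\mu_K-\mu\|\ge(1-e^{-1})\frac Km\|\zeta\|\ge c\,\frac Km\,g^{d/2}.$$
Since $D\le Cg^{\alpha/2}$, both choices of $g$ yield
$$\frac{\mathrm{err}}D\ge c\,\frac Km\,g^{(d-\alpha)/2}\ge c\Big(\frac Km\Big)^\beta\ge c\min\{1,H/m\}^\beta.\qquad∎$$

### B.4 Near-Optimal Projections: Section 4

**Proof of Lemma 4.** Take $L=1$, and set
$$\ell=\sqrt{\frac d{2\pi e}}\,N^{-1/d},\qquad M=5+\min\{\log N,\ d\log5\},\qquad h=\frac\ell M,\qquad\Delta^2=\frac{h^\alpha}N.$$
Since $M\le7\min\{d,\log(eN)\}$ and $D=d^{\alpha/4}$, the stated bound on $\Delta$ holds.

*Step 1: the two measures.* A ball of radius $\ell$ has volume at most $1/N$. A maximal $\ell$-separated subset of $\mathcal Y$ therefore contains $N$ points $y_1,\dots,y_N$. For each integer $v\ge1$, comparing volumes shows that at most $(2v+3)^d\le5^{vd}$ of them lie within $(v+1)\ell$ of a given $y_j$. Thus
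$$\sum_{i\ne j}e^{-|y_i-y_j|/h}\le\min\Big\{Ne^{-M},\ \sum_{v\ge1}5^{vd}e^{-vM}\Big\}\le\frac1{e^5-1}.\tag{15}$$

Since $h\le\sqrt d/2$, there is a point $y_j'\in\mathcal Y$ at distance $h$ from $y_j$. Label the pair $\{y_j,y_j'\}$ as $\{a_j,b_j\}$, and set
$$\mu=\frac1N\sum_j\delta_{a_j},\qquad q=\frac1N\sum_j\delta_{b_j}.$$
Under independent uniformly random labelings, the cross terms vanish in expectation, so $\mathbb E\|q-\mu\|^2=h^\alpha/N$. Fix a labeling with $\|q-\mu\|\le\Delta$.

*Step 2: a random partition.* Cut $\mathbb R^d$ into cells by a stationary isotropic Poisson process of hyperplanes. Choose the intensity so that the number of hyperplanes separating $y$ and $z$ has mean $|y-z|/h$. Then $y$ and $z$ share a cell with probability $e^{-|y-z|/h}$.

We use the identity
$$e^{-\rho/h}=\frac1{2\sqrt\pi}\int_0^\infty w_t\,e^{-w_t^2/4}\,e^{-t\rho^2}\,\frac{dt}t,\qquad w_t=\frac1{h\sqrt t}.$$
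Because $\alpha\le1$, we have $we^{-w^2/4}\le\min\{w,1\}\le w^\alpha$ for $w>0$, and $\Gamma(1-\alpha/2)\le\sqrt\pi$. Combining these facts with $G_t\ge0$ and (6), every finitely supported $\sigma$ of mass zero satisfies
$$\mathbb E\sum_{\text{cells }Q}\sigma(Q)^2=\iint e^{-|y-z|/h}\sigma(dy)\sigma(dz)\le\frac{2\|\sigma\|^2}{\alpha h^\alpha}=\frac{2\|\sigma\|^2}{\alpha N\Delta^2}.\tag{16}$$

*Step 3: the test function.* Let $\mathcal Q$ be the random collection of cells that contain some $b_j$. Let $f(y)$ be the probability that $y$ lies in one of these cells. Then $f(b_j)=1$. Since $|a_j-b_i|\ge|y_j-y_i|-2h$, a union bound and (15) give
$$f(a_j)\le e^{-1}+\frac{e^2}{e^5-1}<\frac12.$$
Hence $\int f\,d(q-\mu)\ge1/2$.

Finally, $\int f\,d\sigma=\mathbb E\sum_{Q\in\mathcal Q}\sigma(Q)$. As $|\mathcal Q|\le N$, Cauchy–Schwarz and (16) give (4). If $m\sigma$ is integer-valued, then $|\sigma(Q)|\le m\,\sigma(Q)^2$ for every cell, and (16) gives (5). ∎

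**Proof of Theorem 2, part 1.** Set
$$K=\lfloor H\rfloor,\qquad N=\Big\lceil\frac{256\Lambda^2m}{\alpha K}\Big\rceil\le C_\alpha n,\qquad\epsilon=\frac1{16}\sqrt{\frac\alpha2}.$$
Take $\mu,q,f,\Delta$ from Lemma 4, and use the waiting chain for $(\mu,q,K)$. It suffices to prove that $\mathrm{err}\ge8^{-\alpha/2}\epsilon\Delta$.

Suppose otherwise. In the notation of Appendix B.1, for large $k$ we then have
$$\|\nu_t-\mu_t\|_{\rm rms}\le\epsilon\Delta\quad(0\le t\le K),\qquad\|q_t-q\|_{\rm rms}\le\epsilon\Delta\quad(1\le t\le K).$$
By (3), $\|\mu_{t-1}-q\|\le\Delta$, so $\|\nu_{t-1}-q_t\|_{\rm rms}\le2\Delta$. Equation (7) then gives $\|\nu_{t-1}-p_t\|_{\rm rms}\le2\Delta/K$.

Since $\nu_{t-1}$ is an admissible competitor, $\Lambda$-accuracy implies $\|\nu_t-p_t\|_{\rm rms}\le2\Lambda\Delta/K$. Therefore
$$\|\nu_t-\nu_{t-1}\|_{\rm rms}\le\frac{4\Lambda\Delta}K.$$
Each $m(\nu_t-\nu_{t-1})$ is integer-valued. Summing (5) over $t$ gives
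$$\mathbb E\Big|\int f\,d(\nu_K-\nu_0)\Big|\le K\cdot\frac{2m}{\alpha N}\cdot\frac{16\Lambda^2}{K^2}\le\frac18.$$
By (4), $\mathbb E|\int f\,d(\nu_t-\mu_t)|\le1/16$ for $t=0$ and $t=K$. Together, these bounds give $\int f\,d(\mu_K-\mu_0)\le1/4$. But (3) and Lemma 4 give
$$\int f\,d(\mu_K-\mu_0)\ge\frac{1-e^{-1}}2>\frac14,$$
a contradiction. ∎

**Proof of Theorem 2, part 2.** Take $D=1$. If $\Lambda\le2$, projected DP suffices, by part 1 of Theorem 1. Otherwise, recall $\lambda_0=1-\gamma^{\alpha/2}$, and put
$$\lambda=\frac{(\Lambda-1)^2\lambda_0}{36}\le\frac1{36},\qquad E=E_\lambda.$$

*The scheme.* At iteration $k$ and state $x$, write $p=\mathcal T\eta_k(x)$ and $q=\eta^\pi(x)$. Let $\nu$ be an exact projection of $p$, and let $\nu'$ be an exact projection of $(1-\lambda)p+\lambda q$. Define the deterministic numbers
$$a=\|p-q\|_{\rm rms},\qquad b=\|\nu-p\|_{\rm rms},\qquad\omega=\min\Big\{1,\frac{(\Lambda-1)^2b^2}{4\lambda^2a^2}\Big\},$$
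with $\omega=1$ if $a=0$. Using an independent coin, output $\nu'$ with probability $\omega$ and $\nu$ otherwise.

*Accuracy.* Optimality of $\nu'$ and the triangle inequality give $\|\nu'-p\|\le\|\nu-p\|+2\lambda\|p-q\|$. By Minkowski's inequality, the output is within $b+2\lambda a\sqrt\omega\le\Lambda b$ of $p$ in root mean square. So the scheme is $\Lambda$-accurate.

*Error.* By (8) and the triangle inequality,
$$\|\nu'-q\|_{\rm rms}^2\le(1-\lambda)a^2+4\lambda E^2,\qquad\|\nu-q\|_{\rm rms}\le a+b.$$
Note that $b\le a$ whenever $\omega<1$. If $a^2\le8E^2$, the output therefore has mean squared error at most $32E^2$.

If $a^2>8E^2$, then $\|\nu'-q\|_{\rm rms}^2\le(1-\lambda/2)a^2$. When $\omega=1$, the mean squared error is at most $a^2$. When $\omega<1$, it is at most
$$a^2+3ab-\frac{\omega\lambda a^2}2=a^2+3ab-\frac{(\Lambda-1)^2b^2}{8\lambda}\le\Big(1+\frac{\lambda_0}2\Big)a^2,$$
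where the last step maximizes over $b$.

By (1), $a\le(1-\lambda_0)e_k$. In all cases, then,
$$e_{k+1}^2\le\max\{32E^2,\ (1-\lambda_0)e_k^2\}.$$
Hence $\mathrm{err}\le\min\{1,\sqrt{32}\,E\}\le C_\alpha n^{-\beta}$. ∎

### B.5 Randomized Dynamic Programming: Section 5

**Proof of Proposition 1.** Both updates have conditional mean $\mathcal T\eta_k(x)$. If their conditional variance in $\|\cdot\|$ is at most $v$, then orthogonality and (1) give $e_{k+1}^2\le\gamma^\alpha e_k^2+v$. Hence $\mathrm{err}^2\le\min\{D^2,C_\alpha Hv\}$.

For independent $Y,Y'\sim p$, we have $\mathbb E\|\delta_Y-p\|^2=\frac12\mathbb E|Y-Y'|^\alpha$. Independent resampling therefore has $v\le D^2/(2m)$, which proves the upper bound in part 1.

For part 2, the Hilbert curve is a surjection $\chi:[0,1]\to\mathcal Y$ satisfying $|\chi(t)-\chi(t')|\le2\sqrt{d+3}\,L\,|t-t'|^{1/d}$ [HO16]. Assign each atom of the target one preimage, and form the blocks in this order, splitting atoms where necessary. The blocks occupy intervals of lengths $l_i$ with $\sum_il_i\le1$. Since $2\sqrt{d+3}\le4\sqrt d$, sampling independently from the blocks gives
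$$v\le\frac{4^\alpha D^2}{2m^2}\sum_{i=1}^ml_i^{\alpha/d}\le\frac{8D^2}{m^2}\max\{1,m^{1-\alpha/d}\}=8D^2m^{-2\beta}.$$

It remains to prove the lower bound in part 1. Let $K=\lfloor H\rfloor$, and take a deterministic chain $x_K\to\dots\to x_0$ with zero rewards. From $x_0$, move to the absorbing state $z_0$ or $z_{(L,\dots,L)}$, each with probability $1/2$. As $k\to\infty$, the particles at these two states converge uniformly to the corresponding returns.

Let $U_t$ be the fraction of the particles of $\eta_{k+t}(x_t)$ that descend from $z_0$, and put $U_{-1}=1/2$. Given $U_{t-1}$, the count $mU_t$ is binomial with parameters $m$ and $U_{t-1}$. Thus $\mathbb E[U_t(1-U_t)]=\frac14(1-1/m)^{t+1}$. Letting $k\to\infty$ gives
$$\mathrm{err}^2\ge\gamma^{\alpha(K+1)}D^2\,\mathbb E\big(U_K-\tfrac12\big)^2\ge\frac{D^2}{4\cdot8^{\alpha}}\big(1-e^{-H/m}\big)\ge c_\alpha D^2\min\{1,H/m\}.\qquad∎$$
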